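# Which Linear Orders Can LTL with Local and Remote Data Constraints Force?

Claude

*Autonomous unpublished manuscript*

## Abstract

The *spectrum* of a formula is the class of infinite linear orders over which it is satisfiable. We determine the spectra of LTL with local order constraints and remote equality constraints that may share variables, interpreted on infinite words. If the remote constraints all look to the future, or all look to the past, then a formula can only ask that the domain contain one of finitely many finite sums of 1, ω and ω\*. The same holds for the logic of remote constraints LRC^⊤. With both directions, a formula can ask that the domain contain a member of any prescribed lightface Σ¹₁ set of linear orders on ℕ. We also bound the orders needed for future constraints, and show that no computable bound exists for past constraints.

## 1 Introduction

Constraint LTL (CLTL) compares the values of variables at nearby positions [DD07]. Over a linearly ordered domain, a formula says something about the domain itself. For example, **G**(**X**x < x) is satisfiable exactly when the domain has an infinite descending sequence. The logic of repeating values [DDG12] has a different kind of constraint: x ≈ **XF**y and x ≈ **XF**⁻¹y say that the present value of x is a later, or an earlier, value of y. That logic uses only equality, so it cannot distinguish two infinite domains.

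Bhaskar [B20] combines the two kinds of constraint over an ordered domain. He proves decidability over dense, open domains when they act on separate variables, and asks about ℕ and ℤ. He then defines two stronger logics over arbitrary linear orders. The first lets the variables interact, and we call it the *two-way logic*. The second, LRC^⊤, has remote order comparisons in place of local ones. He shows both undecidable by nearly the same reduction.

We ask how much of the domain these logics can see. Can a formula demand a dense set of values, or a set of type ω²? Remote constraints make this plausible, since they let a formula return to old values and insert new ones between them.

Call an order *thin* if it is a finite sum of copies of 1, ω and the reverse order ω\*. Call the fragments of the two-way logic with only one direction of remote constraint the *future logic* and the *past logic*. We obtain the following exact answers.

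| Logic | What a formula can require of an infinite domain |
|---|---|
| Future logic, past logic, LRC^⊤ | It contains one of finitely many thin orders |
| Two-way logic | It contains a member of a Σ¹₁ set of orders on ℕ |

Thus the two undecidable logics of [B20] lie at opposite extremes. LRC^⊤ sees no more of the domain than CLTL does. The two-way logic can force ℚ or any computable order, and its satisfiability problem over ω₁ is Σ¹₂-complete.

The two directions differ quantitatively. Consider a future formula with k variables whose local constraints look at most one step ahead. If it is satisfiable at all, then it is satisfiable over 4k+2 copies of ℤ. If it is satisfiable over a well-order, then it is satisfiable over (2k+1)2ᵏ copies of ω, and exponentially many can be necessary. For past formulas, the number of copies of ℤ has no computable bound.

The closest earlier work concerns local constraints. Demri and D'Souza [DD07] analyse monotone chains over ℕ and ℤ. Segoufin and Toruńczyk [ST11] decide emptiness of register automata over general linear orders, under computability assumptions. We regard the description of CLTL spectra as implicit in this line of work. Decidable extensions are known that access past positions selected by regular expressions [BP23] or compare with suprema and infima [TZ22]. For equality alone, [DFP16] relates future constraints to coverability in counter systems, and the two directions together to reachability. We know of no earlier classification of spectra for a logic with both order and repetition constraints.

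**Outline.** Chapter 2 fixes the logics and collects facts about orders. Chapter 3 treats the future logic and contains the main construction. Chapter 4 treats LRC^⊤, the past logic and the two-way logic.

## 2 Preliminaries

A *domain* is an infinite linear order. We write A + B for A followed by B, and A·n for the sum of n copies of A. An *interval* is a convex subset. Increasing and decreasing are meant in the weak sense unless we say "strictly".

### 2.1 The logics

Let V be a finite set of variables. A *model* over D is a sequence σ(0), σ(1), … of maps V → D. A *cell* is a pair (t, x), and its value is σ(t)(x). The ordered set of all values is ran(σ). The atomic formulas have the following meaning at position t.

- x ≈ **X**ⁱy and x < **X**ⁱy compare σ(t)(x) with σ(t+i)(y).
- x ≈ **XF**y holds iff σ(t)(x) = σ(s)(y) for some s > t. The formulas x < **XF**y and x > **XF**y are defined likewise.
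- x ≈ **XF**⁻¹y holds iff σ(t)(x) = σ(s)(y) for some s < t.

Formulas are built with Boolean connectives and **X**, **U**, **X**⁻¹, **S**, and are evaluated at position 0. Every logic below has the atoms x ≈ **X**ⁱy.

| Logic | Further atoms |
|---|---|
| CLTL | x < **X**ⁱy |
| Future logic | x < **X**ⁱy, x ≈ **XF**y |
| Past logic | x < **X**ⁱy, x ≈ **XF**⁻¹y |
| Two-way logic | x < **X**ⁱy, x ≈ **XF**y, x ≈ **XF**⁻¹y |
| LRC^⊤ | x < **XF**y, x > **XF**y, x ≈ **XF**y, x ≈ **XF**⁻¹y |

The two-way logic is CLRV^{XF,XF⁻¹,int} of [B20]. There each variable is declared local or remote, and the two sorts may be tested for equality. We drop the sorts, since every variable can be given an always equal twin of the other sort. In [B20], LRC^⊤ lacks **X**⁻¹ and **S**. Our results for it hold with or without them.

A formula is *normal* if i ≤ 1 in all its atoms. Any formula can be made normal by adding variables that hold the terms **X**ⁱy, which does not change the sets of values of its models. We also use propositions, each encoded as an equality between two private variables.

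### 2.2 Spectra and thin orders

Let Spec(φ) be the class of domains over which φ has a model. For a class K of linear orders, let ↑K be the class of domains into which some member of K embeds. Embeddings preserve all atoms, so

Spec(φ) = ↑{ran(σ) : σ ⊨ φ}.

**Problem 1.** For each of the logics above, which classes of domains have the form Spec(φ)?

The *cut* of an increasing sequence in D is the set of elements that are at most some term. The cut of a decreasing sequence is the set of elements below all terms. A constant sequence has both cuts.

**Lemma 2.1.** *Consider a family of infinite monotone sequences that is closed under taking tails and has finitely many cuts. Let I be one of the intervals into which these cuts divide D, and suppose |I| > 1. Then for d, d′ ∈ I, no sequence of the family has infinitely many terms in [d, d′].*

*Proof.* Such a sequence has a tail in [d, d′]. Suppose it is increasing, the other case being symmetric. Its cut meets I and hence contains d′. So the sequence is eventually constant with value d′. The two cuts of its constant tail give I = {d′}. ∎

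**Lemma 2.2.** *An order covered by finitely many monotone sequences is thin.*

*Proof.* Apply Lemma 2.1 to the sequences and their tails, extending finite sequences by constants. In each resulting interval, all sets [d, d′] are finite. So the interval is finite or has type ω, ω\* or ω\* + ω. ∎

A formula has the *thin model property* if, whenever it has a model over D, it has a model σ over D with ran(σ) thin.

**Lemma 2.3.** *If φ has the thin model property, then Spec(φ) = ↑K for a finite set K of thin orders. Conversely, every such class is the spectrum of a CLTL formula and of an LRC^⊤ formula.*

*Proof.* Write thin orders as words over {1, ω, ω\*}. A subword denotes a suborder. By Higman's lemma [H52], every set of words over a finite alphabet has finitely many subword-minimal elements. This proves the first claim.

For the converse, disjunction reduces us to a single order B₁ + … + Bₘ with each Bᵢ ∈ {1, ω, ω\*}. Take variables lᵢ and hᵢ that are initially equal. Let hᵢ increase strictly if Bᵢ = ω, and keep it constant otherwise. Let lᵢ decrease strictly if Bᵢ = ω\*, and keep it constant otherwise. Require **G**(hᵢ < lᵢ₊₁) for i < m. The models are exactly the enumerations of copies of B₁ + … + Bₘ in this form.

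In LRC^⊤, the last requirement can be written **G**(hᵢ < **XF**lᵢ₊₁). Strict increase of h is **G**¬(h ≈ **XF**h ∨ h > **XF**h), and strict decrease is symmetric. ∎

Note that ω·n embeds in ℤ·m only if n ≤ m, because each copy of ω ends cofinally in its own copy of ℤ.

## 3 Spectra of the future logic

### 3.1 Introduction

Fix a model σ over D with k variables. Call σ′ *equivalent* to σ if the following two conditions hold.

- Cells at equal or consecutive positions compare in the same way in both models.
- Every atom x ≈ **XF**y has the same truth value in both models at every position.

Equivalent models satisfy the same normal future formulas. We shall find an equivalent model whose set of values is thin.

The freedom we exploit is that a future constraint does not say which later cell must repeat a value. This also underlies the use of gainy counters in [DFP16]. In an ordered domain, however, moving a cell to another value forces other cells to move, and these have obligations of their own.

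A *strand* is a monotone sequence (eₜ), indexed by all t from some position on, in which eₜ is a value of σ(t). An interval I is *upward* if, for every d ∈ I, no strand lies within {e ∈ I : e ≤ d}. *Downward* intervals are defined symmetrically.

**Lemma 3.1.** *D is a sum of at most 4k+2 intervals, each a singleton, upward or downward. If D is well-ordered, it is a sum of at most 2k+1 intervals, each a singleton or upward.*

*Proof.* Suppose increasing strands have cuts C₁ ⊊ … ⊊ Cₘ, and put C₀ = ∅. The i-th strand eventually lies in Cᵢ ∖ Cᵢ₋₁. So a late position has m distinct values, and m ≤ k. The same bound holds for decreasing strands.

The cuts of all strands therefore divide D into at most 2k+1 intervals. If such an interval I is not a singleton, choose d ∈ I. By Lemma 2.1, {e ∈ I : e ≥ d} is upward and {e ∈ I : e < d} is downward. In a well-order, choose d = min I. ∎

We say that an interval I *can be replaced by* an order E if the cells with values in I can be given values in E so that the result is equivalent to σ. Here E takes the place of I in D, and all other cells keep their values. Disjoint intervals can be replaced independently.

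### 3.2 Replacing an upward interval

Fix a nonempty upward interval I. A *stay* u consists of a value val(u) ∈ I and a maximal interval [beg(u), end(u)] of positions at each of which some variable has that value. Stays are finite, since I contains no constant strand. Only finitely many stays begin before any given position. We define:

- var(u), the set of variables that take val(u) during u;
- out(u), the set of variables that take val(u) after u;
- in(u) = var(u) ∪ out(u).

If out(u) ≠ ∅, there is a next stay u⁺ with the same value, and in(u⁺) = out(u). Two distinct stays are *neighbours* if they contain equal or consecutive positions. Neighbours have different values, and each stay has finitely many neighbours.

We shall use the following observation twice.

> (∗) Let u₀, u₁, … be stays with monotone values and beg(uᵢ₊₁) ≤ end(uᵢ) + 1. For t ≥ beg(u₀), the first uᵢ with end(uᵢ) ≥ t, if there is one, contains t. Its value is therefore a value of σ(t), and it is monotone in t.

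A nonempty set a ⊆ V is *recurrent* if, for some d ∈ I, infinitely many stays u have out(u) = a and val(u) ≤ d. Fix one bound d₀ ∈ I that works for all recurrent sets. Call a stay *low* if its value is at most d₀.

If out(u) is nonempty and not recurrent, we say that u and u⁺ are *tied*. For every d ∈ I, only finitely many tied stays have value at most d. The construction will keep tied stays together, and may separate any other two stays with the same value.

Draw an edge u → v if v is a neighbour of u with smaller value, or if u and v are tied, in either order. Let ↓u be the set of stays reachable from u, including u. A set of stays is *closed* if no edge leaves it.

**Lemma 3.2.** *Every set ↓u is finite.*

*Proof.* Otherwise König's lemma gives an infinite path from u without repeated stays. Its values decrease, so it meets only finitely many tied stays. A tail of the path thus uses only edges between neighbours. By (∗), this tail yields a strand in I bounded by val(u). This contradicts the assumption that I is upward. ∎

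A *descent* is a finite sequence of low stays in which each step goes either to a neighbour with smaller value or to a later stay with the same value.

**Lemma 3.3.** *For every T there is T′ such that, if the first stay of a descent begins after T′, then all its stays begin after T.*

*Proof.* Suppose not. Then there are descents from arbitrarily late stays to stays beginning at or before T. Read backwards, they satisfy the hypothesis of (∗). We obtain arbitrarily long increasing sequences of elements of I, bounded by d₀ and indexed by positions from T on, whose t-th term is a value of σ(t). König's lemma gives a strand in I bounded by d₀, a contradiction. ∎

Call a low stay w *clean* if ↓w contains no tied stay. In that case the other stays of ↓w have smaller values than w, and out(v) is empty or recurrent for every v ∈ ↓w.

**Corollary 3.4.** *For every T, all but finitely many low stays w are clean and have every stay of ↓w beginning after T.*

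*Proof.* Enlarge T beyond the beginnings of all tied low stays, and let w begin after T′. By induction on its length, every path from w is a descent and meets no tied stay. ∎

Let a be recurrent and y ∈ a. An *(a, y)-server* is a low stay w such that in(w) = a, and either y ∈ var(w) or out(w) ≠ a.

Every low stay u with out(u) = a is followed by an (a, y)-server with the same value. Indeed, take the first later stay w of that value with y ∈ var(w) or out(w) ≠ a. In particular, there are infinitely many (a, y)-servers.

We shall meet an obligation by moving a server w to the required value, which needs room underneath for the rest of ↓w. In ℤ there is always room. For well-orders we need the next lemma.

**Lemma 3.5.** *Suppose I is well-ordered, and put a₀ = ∅. The recurrent sets can be listed as a₁, …, aₘ so that, for all i ≥ 1 and y ∈ aᵢ, infinitely many clean (aᵢ, y)-servers w satisfy*

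> (†) out(w) ∈ {a₀, …, aᵢ}, and out(v) ∈ {a₀, …, aᵢ₋₁} for all v ∈ ↓w ∖ {w}.

*Proof.* Suppose a₀, …, aᵢ₋₁ have been chosen. Call the remaining recurrent sets *unlisted*. Assume that there are unlisted sets, but that none can serve as aᵢ. For each unlisted a, choose y(a) ∈ a such that only finitely many clean (a, y(a))-servers satisfy (†) with aᵢ = a.

Let T lie beyond the beginnings of these finitely many servers and of all low stays that are not clean. Take T′ from Lemma 3.3. Start a descent at a low stay u that begins after T′ and has out(u) unlisted.

Put a = out(u), and step to a later (a, y(a))-server w with the same value. Since w is on the descent, it begins after T. So it is clean and violates (†). There are two possibilities.

- The set out(w) is unlisted and is a proper subset of a. We continue from w.
- Some v ∈ ↓w ∖ {w} has out(v) unlisted. We extend the descent along a path to v and continue from v.

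This step can be repeated forever. Each repetition lowers the pair (val, |out|) lexicographically, which is impossible in a well-order. ∎

**Lemma 3.6.** *(a) An upward interval can be replaced by ℤ. (b) A well-ordered upward interval can be replaced by ω·2ᵏ.*

*Proof.* Let E be the target order. In case (b), call its copies of ω *floors* 0, …, 2ᵏ−1, and fix the list of Lemma 3.5. Note that m ≤ 2ᵏ−1.

We build a map f from stays to E. At each stage it is defined on a finite closed set F, initially empty, and it satisfies three conditions.

- **(C1)** If u, v ∈ F are neighbours and val(u) < val(v), then f(u) < f(v).
- **(C2)** The stays mapped to any one used value form a list u₀, …, uₙ in which each ends before the next begins and in(uⱼ₊₁) = out(uⱼ). The set out(uₙ) is empty or recurrent.
- **(C3)** In case (b), if u ∈ F and out(u) = aᵢ, then f(u) is on floor i or higher.

There are two operations.

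*Add(u).* Divide the finite set ↓u ∖ F into classes connected by ties. Ties are edges in both directions, so no tie leaves this set. Give each class its own new value above all values used so far, on the top floor in case (b). Order the classes by their original values, breaking equalities arbitrarily.

Since F is closed, a neighbour in F of a new stay has the smaller original value. This gives (C1). Each class is a sequence v, v⁺, … whose last member is not tied to a successor, which gives (C2). Condition (C3) is immediate.

*Serve(e, y).* This operation applies if e is used and the last stay in its list has an out-set a containing y. By (C2), a is recurrent. Using Corollary 3.4, choose a clean (a, y)-server w such that all of ↓w begins after all of F has ended. In case (b), write a = aᵢ and choose w to satisfy (†) as well.

Put f(w) = e. Give the other stays of ↓w distinct new values, respecting strict inequalities between their original values. In case (a), put them below all used values. In case (b), put them on floor i−1. In both cases they lie below e, by (C3) in case (b).

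The sets F and ↓w are closed and disjoint, so no stay of one is a neighbour of a stay of the other. Inside ↓w, the stay w has the strictly largest original value. Thus (C1) holds. Condition (C2) follows from in(w) = a and cleanliness. Condition (C3) follows from (†), since e is on floor i or higher.

Now follow an infinite schedule that contains Add(u) for every stay u and contains each Serve(e, y) infinitely often. Skip operations that do not apply. In the limit, f is defined on all stays.

Consider the finite or infinite list u₀, u₁, … of a value e. We claim that

out(uⱼ) = var(uⱼ₊₁) ∪ var(uⱼ₊₂) ∪ ⋯ .

The equations out(uⱼ) = var(uⱼ₊₁) ∪ out(uⱼ₊₁) give the inclusion ⊇, and show that the out-sets never grow. Suppose y ∈ out(uⱼ) belongs to no later var-set. Then y belongs to every later out-set, so Serve(e, y) is applied infinitely often. Each later application appends a server w with y ∉ var(w), and so strictly shrinks the out-set. This is impossible, and the claim follows.

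Give every cell with a value in I the f-value of its stay. By (C1), comparisons at equal or consecutive positions are preserved. By (C2) and the claim, each cell is repeated later in exactly the same variables as before. The new model is therefore equivalent to σ. ∎

Reversing the order gives the corresponding statements for downward intervals.

### 3.3 The thin model property

**Lemma 3.7.** *Every upward or downward interval J can be replaced by a thin order that embeds in J.*

*Proof.* By symmetry, let J be upward. If ℤ embeds in J, use Lemma 3.6(a).

Otherwise, let J₁ consist of the elements of J whose predecessors in J are well-ordered, and write J = J₁ + J₂. Then J₁ is well-ordered. Every element of J₂ has a copy of ω\* below it in J. So J₂ contains no copy of ω, and is a reverse well-order.

The interval J₁ is upward. If its type is less than ω·2ᵏ, it is already thin. Otherwise we apply Lemma 3.6(b).

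If J₂ is nonempty, then J has a greatest element, so no strand lies in J at all. Thus J₂ is downward, and we treat it symmetrically. ∎

**Theorem 3.8.** *The spectra of the future logic are exactly the classes ↑K with K a finite set of thin orders. Moreover, let φ be a normal future formula with k variables.*

1. *If φ is satisfiable over some domain, it is satisfiable over ℤ·(4k+2).*
2. *If φ is satisfiable over some well-order, it is satisfiable over ω·((2k+1)2ᵏ).*

*Proof.* Lemmas 3.1 and 3.7 turn any model over D into an equivalent model over a thin order that embeds in D. Suborders of thin orders are thin, so Lemma 2.3 applies. The two bounds follow from Lemmas 3.1 and 3.6. ∎

The first bound is optimal up to a constant factor, because the formula of Lemma 2.3 forces ω·n with 2n variables. The second bound must be exponential.

**Theorem 3.9.** *For every n ≥ 1, some normal future formula with n+2 variables is satisfiable over ω·2ⁿ but not over ω·(2ⁿ−1).*

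*Proof.* Use variables x, z, b₁, …, bₙ, and require

**G**( x ≈ **XF**x ∧ ¬(z ≈ **XF**z) ∧ ⋀ᵢ bᵢ ≈ **XF**bᵢ ).

Let num(d) be the n-bit number whose i-th bit says whether bᵢ ever takes the value d. Values of bᵢ recur forever, so the atoms x ≈ **XF**bᵢ and z ≈ **XF**bᵢ read the bits of num(x) and num(z). Require num(x) = 2ⁿ−1 initially, and

**G**( num(x) > 0 ⇒ (z < x ∧ z ≈ **XF**x ∧ num(z) = num(x) − 1) ).

A value of x with number j > 0 recurs infinitely often, each time with a different z. So it has infinitely many values of x with number j−1 below it. In an ordinal it is at least ω·j, by induction on j. This excludes ω·(2ⁿ−1).

Over ω·2ⁿ, let x start on the top floor and visit every element infinitely often. Let bᵢ range over the floors whose index has bit i set, visiting each of their elements infinitely often. Let z take a value it has not taken before, on the floor just below that of x, or on floor 0 if x is on floor 0. This is a model. ∎

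## 4 Spectra of the other logics

### 4.1 The logic of remote constraints

LRC^⊤ has repetition constraints in both directions, so we cannot reassign repetitions as in Chapter 3. Instead we keep all equalities and change the order. Fix a model σ, and put D = ran(σ).

**Lemma 4.1.** *One can mark cells so that the following hold.*

1. *The marked cells form finitely many sequences, each with monotone values.*
2. *For every cell (s, y) there are marked cells (s′, y) and (s″, y), with s′, s″ ≥ s, such that σ(s′)(y) ≤ σ(s)(y) ≤ σ(s″)(y).*

*Proof.* For each y, mark its *peaks*: the cells whose value is at least every later value of y. Their values decrease. If there are only finitely many peaks, consider the suffix after the last one, or the whole model if there are none. Mark also the cells of y in this suffix that exceed all its earlier cells of y. Their values increase.

If there is a peak at a position p ≥ s, the largest value of y on [s, p] occurs at a peak, which gives s″. Otherwise s lies in the suffix. There y has no maximum, so a later marked cell gives s″. Mark cells symmetrically to obtain s′. ∎

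**Lemma 4.2.** *There is a thin order ≺ on D such that (D, ≺) embeds in (D, <), and the following holds. If (s, y) is marked and t ≤ s, then σ(t)(x) and σ(s)(y) compare alike under ≺ and <, for every x.*

*Proof.* The set S of values of marked cells is thin by Lemma 2.2. Write it as a finite sum of blocks of type 1, ω or ω\*. Only finitely many values belong to infinitely many marked cells. After splitting off finitely many singletons, we may assume that no infinite block contains such a value.

The convex hulls of the blocks and the intervals around them divide D into finitely many intervals. We keep the order between these intervals. An interval disjoint from S is left alone if it is finite. If it is infinite, it contains ω or ω\*, and we reorder it in a type that it contains.

Consider the hull of a block s₀ < s₁ < ⋯. Let d ∉ S lie in the hull and first occur at position t. Let j be least such that sⱼ > d and sⱼ is the value of a marked cell at a position at least t. Such a j exists, because only finitely many values occur before t. Move d into the gap between sⱼ₋₁ and sⱼ. This move passes no value of a marked cell at a position at least t, so the required comparisons are preserved.

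An element placed in this gap first occurs no later than the last marked cell with value sⱼ. So each gap receives finitely many elements, which we order arbitrarily. The hull now has type ω, and hence embeds in the original hull. Blocks of type ω\* are symmetric. ∎

**Theorem 4.3.** *The spectra of LRC^⊤ are exactly the classes ↑K with K a finite set of thin orders.*

*Proof.* Read σ over (D, ≺). The equality atoms are unchanged. By Lemma 4.2, the inequalities of Lemma 4.1(2) hold in both orders. So in either order, x < **XF**y or x > **XF**y holds at a position iff it has a marked witness. By Lemma 4.2 again, the marked witnesses are the same in both orders. Thus all atoms keep their truth values, and Lemma 2.3 applies. ∎

### 4.2 The past logic

We use two known results.

- The models of a propositional LTL formula with past operators are recognised by a Büchi automaton [LPZ85].
- In every infinite sequence of countable linear orders coloured by a fixed finite set, some member has a colour-preserving embedding into a later member. This is a case of the labelled form of Laver's theorem [L71].

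Well-quasi-orders on finite configurations are a standard tool for ordered data, for example in [FHL10]. Here we colour the whole set of values, so that pumping stays inside the given domain.

**Theorem 4.4.** *The spectra of the past logic are exactly the classes ↑K with K a finite set of thin orders.*

*Proof.* Let σ satisfy a normal past formula φ, and put D = ran(σ). View φ as a propositional formula over its atoms, and fix an accepting run of its Büchi automaton. At position t, colour each d ∈ D by

cₜ(d) = ( {x : σ(t)(x) = d}, {y : σ(i)(y) = d for some i < t} ).

The atoms true at t are determined by σ(t), σ(t+1) and cₜ.

Some accepting state occurs infinitely often. Laver's theorem gives two positions s < t with this state, and an order embedding h : D → D with cₜ(h(d)) = cₛ(d) for all d. In particular, h ∘ σ(s) = σ(t).

Put p = t − s. Let σ′ agree with σ before s, and define

σ′(s + np + j) = hⁿ ∘ σ(s + j) for n ≥ 0 and 0 ≤ j ≤ p.

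The definitions for (n, p) and (n+1, 0) agree.

We claim that, for every d, the colour of hⁿ(d) in σ′ at position s + np + j equals the colour of d in σ at s + j. This is clear for n = j = 0. It passes from j to j+1 because hⁿ is injective. It passes from (n, p) to (n+1, 0) because cₜ(h(d)) = cₛ(d).

Hence the atoms along σ′ follow those of σ up to s, and then repeat the segment [s, t) forever. The automaton accepts this sequence, so σ′ ⊨ φ.

The set ran(σ′) is covered by finitely many orbits d, h(d), h²(d), …. Each is monotone because h preserves order. Lemmas 2.2 and 2.3 complete the proof. ∎

The remaining results use counters. We adapt the matching of two increasing sequences used in [BDMSS11, B20].

Represent a counter by two variables w and r that are initially equal. An increment strictly raises w, and a decrement strictly raises r. Each variable is unchanged otherwise. A zero test checks r ≈ w. Propositions record the control state and the instruction. Consider the following properties.

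- **(P1)** **G**(r ≈ w ∨ r ≈ **XF**⁻¹w).
- **(P2)** **G**(r ≈ w ∨ w ≈ **XF**r).

The *content* of the counter is the number of distinct values taken so far by w that exceed the present value of r.

**Lemma 4.5.** *Under (P1), increments and zero tests are exact, and a decrement lowers the content by at least one. Under (P1) and (P2), decrements are exact as well. Conversely, over a domain containing ω, every exact run has a representation satisfying (P1). It also satisfies (P2) if the counter is decremented infinitely often.*

*Proof.* Let e₀ < e₁ < ⋯ be the values of w. Property (P1) says that r is always one of those already reached. If w = eᵢ and r = eⱼ, the content is i − j. Property (P2) prevents r from skipping any eⱼ. For the converse, fix an increasing sequence (eᵢ), and put w = eᵢ after i increments and r = eⱼ after j decrements. ∎

We now show that Theorem 3.8(1) has no analogue for the past logic. The use of a budget to eliminate losses comes from lossy counter machines [M03].

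**Theorem 4.6.** *Every satisfiable past formula is satisfiable over ℤ·m for some finite m, but no computable function of the formula bounds the least such m.*

*Proof.* The first claim follows from Theorem 4.4. For the second, let M be a deterministic two-counter machine. We construct a program with the two counters of M, a step counter and a budget counter, all represented using (P1).

A finite initial phase raises the budget to an arbitrary value. After that, the program only tests for zero and moves single units between counters, by a decrement followed by an increment. It must complete infinitely many rounds of the following form.

1. Simulate M from zero until it halts, counting its steps. Take units from the budget and return them to it as needed.
2. Empty the two counters of M into the budget.
3. Empty the step counter into the budget, making one *visit* for each unit moved.

The total content never rises over a move, and it falls whenever a decrement is inexact. So all but finitely many rounds are exact. If M halts in n steps, each exact round has n visits.

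Take four more variables a, a′, b′, b. After the initial phase they change only at visits. At every visit, require a < a′ < b′ < b, together with

a ≈ **XF**⁻¹a′, ¬(a ≈ **XF**⁻¹a), b ≈ **XF**⁻¹b′, ¬(b ≈ **XF**⁻¹b).

At every visit except the first of its round, require also that a exceed the value of b at the preceding position. This describes a past formula φ_M, computable from M.

Suppose M halts in n steps. Then φ_M is satisfiable over ℚ. Choose a large budget and n disjoint closed intervals. In the initial phase, list their endpoints in a′ and b′, while a and b hold values outside them. In each round, visit the intervals from left to right and shrink each at both ends.

Now take any model of φ_M. Let the *parent* of a visit be the first position at which a′ took that visit's value of a. The parent is an earlier visit or a position of the initial phase. Different visits have different values of a, and hence different parents. So the visits fall into finitely many chains, along each of which a′ strictly increases. Likewise they fall into finitely many chains along which b′ strictly decreases.

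There are infinitely many exact rounds that agree, for each i ≤ n, on the two chains containing the i-th visit. Along these rounds, the intervals [a′, b′] of the i-th visits are strictly nested at both ends. They lie to the left of the intervals of the (i+1)-th visits. So the domain contains (ω + ω\*)·n, and a model over ℤ·m requires m ≥ n.

A computable bound on m would therefore bound the running time of every halting machine. ∎

### 4.3 The two-way logic

For a linear order L on ℕ, let L|n be its restriction to {0, …, n−1}. A set K of such orders is (lightface) Σ¹₁ iff there is a decidable relation R such that

L ∈ K ⇔ there is g : ℕ → ℕ with R(L|n, g|n) for all n.

This is Kleene's normal form [Mo09, §4A].

**Lemma 4.7.** *From a decision procedure for R one can compute a two-way formula with spectrum ↑K.*

*Proof.* An order L on ℕ is determined by the numbers pₙ ∈ {0, …, n}, where pₙ counts the i < n that precede n in L. Every sequence of such numbers determines an order.

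Take a nondeterministic counter program that works in stages. At stage n it guesses pₙ and g(n), and checks R on the initial segments determined so far. If n ≥ 1, it then executes n+1 output instructions. The output numbered pₙ + 1 is called *new*, and the others are called *old*. Each stage also increments and decrements every counter once. The runs that complete all stages describe exactly the orders in K.

Express such a run using (P1) and (P2). Add two variables u and z, subject to the following properties.

- **(P3)** The variable u changes only at new outputs, and z changes only at outputs.
- **(P4)** At every output except the first of its stage, z is larger than at the preceding position.
- **(P5)** At a new output, z ≈ u. At an old output, z ≈ **XF**⁻¹u.

By Lemma 4.5, a model describes some L ∈ K. Let d₀ be the initial value of u, and let dₙ be its value at the new output of stage n. By (P3)–(P5), the values of z at the n old outputs of stage n are distinct, differ from dₙ, and belong to {d₀, …, dₙ}. So they are exactly d₀, …, dₙ₋₁, and exactly pₙ of them lie below dₙ. By induction, n ↦ dₙ embeds L in the domain.

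Conversely, an embedding n ↦ dₙ of some L ∈ K supplies values for u and z. At stage n, let z list d₀, …, dₙ in increasing order. The counters use separate variables, and by Lemma 4.5 they need only a copy of ω.

Finally, take the disjunction with the formula in which the counters run downwards and u and z behave as before. Every domain contains ω or ω\*, so this disjunction has spectrum ↑K. ∎

**Theorem 4.8.** *The spectra of the two-way logic are exactly the classes ↑K, where K is a lightface Σ¹₁ set of linear orders on ℕ.*

*Proof.* Lemma 4.7 gives one direction. Given φ, let K be the set of orders on ℕ over which φ has a model. Satisfaction of φ is arithmetical in the order and the model, so K is Σ¹₁. Every model over a domain lies in a countably infinite suborder of it. Hence Spec(φ) = ↑K. ∎

In particular, for every computable order L on ℕ, some formula is satisfiable exactly over the domains that contain L. Examples include ℚ, ω² and ε₀.

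**Corollary 4.9.** *Satisfiability of the two-way logic over ω₁ is Σ¹₂-complete.*

*Proof.* A formula is satisfiable over ω₁ iff it has a model over some well-order on ℕ. This is a Σ¹₂ condition.

Let A ⊆ ℕ be Σ¹₂. The Kleene–Brouwer construction gives linear orders L(e, X) on ℕ, uniformly computable from e and X ⊆ ℕ, such that e ∈ A iff L(e, X) is a well-order for some X [Mo09, §4A]. The set Kₑ = {L(e, X) : X ⊆ ℕ} is Σ¹₁ uniformly in e. Since e ∈ A iff ω₁ ∈ ↑Kₑ, Lemma 4.7 gives the reduction. ∎

## Conclusion

The future logic, the past logic and LRC^⊤ have exactly the spectra of CLTL (Theorems 3.8, 4.3 and 4.4). In each of them, the same formulas are satisfiable over ℝ as over the scattered order ℤ + ℤ + ⋯, and all ordinals from ω² on are indistinguishable. Combining local order constraints with both directions of repetition yields every class ↑K with K a Σ¹₁ set of orders on ℕ (Theorem 4.8).

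Two questions remain. The first is to close the gap, a factor linear in k, between Theorems 3.8(2) and 3.9. The second is how the computational difficulty of satisfiability for the future logic varies with the domain. By Theorem 3.8, it depends only on which thin orders the domain contains.
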